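# Berry–Esseen bounds and asymptotic expansions for nonsmooth convex stochastic programs and buffered probability of exceedance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the distribution of sample average estimates in convex stochastic programs with nonsmooth integrands. The dimension is fixed, and the optimal solution is interior and nondegenerate. Under a third moment condition and regularity of certain expectations, the estimated solution and optimal value are jointly normal up to an error $O(N^{-1/2})$, uniformly over convex sets. With all moments finite, more smoothness of expectations and Cramér's condition, expansions of every order hold for the distribution of the solution and, for nonnegative integrands, for the bias of the optimal value. For buffered probability of exceedance (bPOE) with suitably smooth data, the distribution function of the estimate has two Edgeworth correction terms and remainder $O(N^{-3/2})$. The exponential distribution shows that a third term need not exist. The assumptions are verified for bPOE minimization under strict complementarity and for the bPOE minimum volume ellipsoid problem.

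*Keywords:* Stochastic programming; Buffered probability of exceedance; Sample average approximation; Berry–Esseen bound; Edgeworth expansion

## 1. Introduction

The reliability of a system with random loss $X$ is usually reported as the probability that $X$ exceeds a threshold $x$. *Buffered Probability of Exceedance* (bPOE) is a conservative substitute which also reflects the size of the exceedances (Rockafellar & Royset, 2010; Mafusalov & Uryasev, 2018). For $x<\operatorname{ess\,sup}X$ it can be written as

$$\bar p_x(X)=\inf_{a\ge0}\mathbb E[a(X-x)+1]_+ .\tag{1.1}$$

When the loss is convex in a decision vector, minimization of bPOE becomes a convex stochastic program. In practice it is replaced by its Sample Average Approximation (SAA) based on $N$ observations.

Mafusalov, Shapiro, and Uryasev (2018) proved consistency of the resulting estimates and asymptotic normality of the optimal value. Much of their discussion concerns the accuracy of the normal approximation. They state a bias term of order $N^{-1}$ without a rigorous derivation, discuss the Kolmogorov distance heuristically, and observe a systematic gap between simulated and limiting distribution functions.

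The obstacle to a finer theory is the kink in (1.1). For smooth integrands, Edgeworth expansions follow from Taylor expansions of the sample functions (Bhattacharya & Ghosh, 1978). With kinks, the normalized solution typically differs from its linearization by a term of order $N^{-1/4}$ (Kiefer, 1967; Niemiro, 1992), so bounding that term cannot give the rate $N^{-1/2}$. For general convex integrands even the uniform law of large numbers for subdifferentials fails (Tian & Royset, 2025).

The rate $N^{-1/2}$ is known for one-dimensional nonsmooth M-estimators (Bentkus, Bloznelis, & Götze, 1997). The multivariate bounds of Shao and Zhang (2022) use Lipschitz-type conditions on the sample gradients, which exclude kinks. The closest result is that of Portnoy (2012), who obtained the rate $N^{-1/2}$, up to logarithmic factors, for linear regression quantiles. His proof uses the finite-sample density of Koenker and Bassett (1978). We are not aware of a bound of this order, or of expansions of all orders, for general nonsmooth convex problems in several variables.

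We prove both, in fixed dimension and at an interior solution with nonsingular Hessian and covariance matrices. The Berry–Esseen bound needs three moments and regularity of two expected value functions. It needs no smoothness of the sample functions and allows lattice gradients. The expansions need all moments, smoothness of further expectations and Cramér's condition. They contain only powers of $N^{-1/2}$, so the linearization error produces no term of order $N^{-1/4}$ in the distribution.

The proofs start from an exact density formula for a smoothed and randomly tilted problem. Such formulas for smooth estimators are due to Skovgaard (1990); see also Almudevar, Field, and Robinson (2000). Random tilts were recently used by Areces, Duchi, and Sommers (2026) to find stationary points of nonsmooth convex problems. The formula contains the determinant of the sample Hessian. We split this determinant into nonnegative terms, each involving at most as many observations as there are variables. Squares of the second derivatives of one observation, whose means diverge at a kink, enter only through minors, in which the divergent parts cancel.

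Section 2 proves the Berry–Esseen bound, and Section 3 derives the expansions. Section 4 treats bPOE, whose estimates have a lattice component even for smooth data. Section 5 shows, for the exponential distribution, that the remainder obtained in Section 4 cannot be improved. Sections 6 and 7 verify the assumptions for bPOE minimization and for the minimum volume ellipsoid problem.

## 2. Rate of normal approximation of sample average estimates

Let $\Psi(z,\xi)\in\mathbb R\cup\{+\infty\}$ be a random lower semicontinuous function, convex in $z\in\mathbb R^n$. Let $\bar z$ minimize $\psi(z):=\mathbb E\Psi(z,\xi)$, and put $\vartheta^*:=\psi(\bar z)$. For an iid sample $\xi^1,\dots,\xi^N$, let $\hat\vartheta_N$ be the infimum of $\hat\psi_N:=N^{-1}\sum_j\Psi(\cdot,\xi^j)$. Let $\hat z_N$ be any measurable selection of its minimizers, defined arbitrarily if there are none. We study

$$T_N=(U_N,V_N):=N^{1/2}(\hat z_N-\bar z,\ \hat\vartheta_N-\vartheta^*).$$

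The following assumptions refer to an open ball $\mathcal V$ centered at $\bar z$.

- **(A1)** On $\mathcal V$, both $|\Psi(\cdot,\xi)|$ and the Lipschitz constant of $\Psi(\cdot,\xi)$ are at most $L(\xi)$, where $L\ge1$ and $\mathbb EL^3<\infty$.
- **(A2)** The function $\psi$ has a Lipschitz Hessian on $\mathcal V$, and $H:=\nabla^2\psi(\bar z)$ is positive definite.
- **(A3)** The function $z\mapsto\mathbb E[L(\xi)\Psi(z,\xi)]$ has a Lipschitz gradient on $\mathcal V$.
- **(A4)** The covariance matrix $\Sigma$ of $(\nabla\Psi(\bar z,\xi),\Psi(\bar z,\xi))$ is nonsingular.

Since $\psi$ is differentiable, the convex function $\Psi(\cdot,\xi)$ is differentiable w.p.1 at each fixed $z\in\mathcal V$. If $L$ is constant, (A3) follows from (A2).

Denote by $\phi_\Sigma$ the density of $\mathcal N(0,\Sigma)$. The limiting density of $T_N$ at $y=(u,v)$ is

$$\varphi(y):=\det H\cdot\phi_\Sigma(-Hu,v).$$

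With the point $y$ we always associate $z=\bar z+N^{-1/2}u$ and $w=N\vartheta^*+N^{1/2}v$. Positive constants $c,C$ may depend on the problem and change from line to line, but do not depend on $N$.

Let $f(z,\xi)$ be convex and $C^2$ in $z$ on an open ball $\mathcal U$. Write

$$f_j:=f(\cdot,\xi^j),\qquad Y_j:=(\nabla f_j,f_j),\qquad H_j:=\nabla^2f_j .$$

Let $\zeta=(\zeta',\zeta'')\in\mathbb R^n\times\mathbb R$ be independent of the sample and have density $\kappa$.

**Lemma 2.1.** *W.p.1 the equation $\sum_j\nabla f_j(z)+\zeta'=0$ has at most one solution $\tilde z\in\mathcal U$. On the event $\mathcal E$ that it has one, put $\tilde w:=\sum_jf_j(\tilde z)+\zeta''$. Given the sample, the distribution of $(\tilde z,\tilde w)$ restricted to $\mathcal E$ has density*

$$\det\Big(\sum_jH_j(z)\Big)\,\kappa\Big((0,w)-\sum_jY_j(z)\Big).\tag{2.1}$$

*Proof.* The solution set is convex. If it contains a segment, then $\sum_jH_j$ is singular there, and $-\zeta'$ is a critical value of $\sum_j\nabla f_j$. By Sard's theorem this has probability zero. Now apply the area formula to the map $(z,w)\mapsto(0,w)-\sum_jY_j(z)$. □

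Let $D_k(A_1,\dots,A_k)$ be the sum of the coefficients of those monomials of $\det(\lambda_1A_1+\dots+\lambda_kA_k)$ which contain every $\lambda_i$. Then

$$\det\Big(\sum_jH_j\Big)=\sum_{k=1}^n\ \sum_{j_1<\dots<j_k}D_k(H_{j_1},\dots,H_{j_k}).\tag{2.2}$$

By the Cauchy–Binet formula, $D_k\ge0$ for positive semidefinite arguments. By Laplace expansion, $D_k$ is a linear combination of products containing one minor of each argument. The function $D_n$ is multilinear, and $D_n(A,\dots,A)=n!\det A$.

The next two lemmas are variants of standard facts (cf. Pollard, 1991; Bhattacharya & Ranga Rao, 1976).

**Lemma 2.2.** *Given $0<c<C$, there are $\eta>0$ and a finite subset of the ball $\{|e|<2\}$ with the following property. If $b,\bar b$ are convex on this ball, $c|e|^2\le\bar b(e)\le C|e|^2$, and $|b-\bar b|\le\eta$ on the finite set, then $b\ge c/2$ on the unit sphere.*

*Proof.* Otherwise take counterexamples with $\eta\to0$ and with finite sets increasing to a dense set. Along a subsequence the functions $\bar b$ converge locally uniformly. The functions $b$ converge to the same limit on the dense set, hence locally uniformly (Rockafellar, 1970, Theorems 10.8 and 10.9). This is a contradiction. □

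**Lemma 2.3.** *Let $Y_1,\dots,Y_M$ be iid vectors with covariance matrix $\Gamma\succeq I/C_0$, with $|Y_1|\le C_0M^{1/2}$ and $\mathbb E|Y_1|^3\le C_0$. Let $\zeta$ be independent of them, with a $C^\infty$ characteristic function supported in a ball whose radius is sufficiently small in terms of $C_0$. Then for every $K$ the density of $M^{-1/2}\big(\zeta+\sum_j(Y_j-\mathbb EY_j)\big)$ equals*

$$\phi_\Gamma(y)+O\big(M^{-1/2}(1+|y|)^{-K}\big).$$

*The constant depends only on $C_0$, $K$, the dimension and the distribution of $\zeta$.*

*Proof.* Let $\chi$ be the characteristic function of $Y_1-\mathbb EY_1$. On the small ball $|\chi|\ge1/2$. There the derivatives of $\log\chi$ of order $k\ge3$ are $O(\mathbb E|Y_1|^k)=O(M^{(k-3)/2})$.

Put $r(t):=M\log\chi(M^{-1/2}t)+\frac12t^{\mathsf T}\Gamma t$. This function vanishes to second order at zero, and all its higher derivatives are $O(M^{-1/2})$. In particular $|r(t)|\le\frac14t^{\mathsf T}\Gamma t$ on the rescaled ball. Hence every derivative of the difference between the Fourier transforms of the two densities is $O(M^{-1/2}e^{-c|t|^2})$. Fourier inversion gives the assertion. □

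We also use that, uniformly over convex sets $\mathcal C\subset\mathbb R^{n+1}$ and $\varepsilon>0$,

$$\int_{\operatorname{dist}(y,\partial\mathcal C)\le\varepsilon}(1+|y|)^{-n-2}\,dy\le C\varepsilon .\tag{2.3}$$

For $\varepsilon>1$ this is obvious. For $\varepsilon\le1\le R$, the part of this neighborhood in $\{|y|\le R\}$ has volume $O(\varepsilon R^n)$, because surface area of convex bodies is monotone under inclusion.

**Theorem 2.1.** *Suppose that (A1)–(A4) hold. Then there is a constant $C$ such that, for all $N$ and all convex Borel sets $\mathcal C\subset\mathbb R^{n+1}$,*

$$\Big|\operatorname{Prob}(T_N\in\mathcal C)-\int_{\mathcal C}\varphi\Big|\le CN^{-1/2}.$$

*Proof.* We may assume that $N$ is large.

*Step 1: truncation and smoothing.* Let $\mathcal U$ be a small fixed ball centered at $\bar z$. Let $f$ be $\mathbf 1\{L\le N^{1/2}\}$ times the convolution of $\Psi(\cdot,\xi)$ with a mollifier of radius $\delta\le N^{-3}$. Put $L_j:=L(\xi^j)$ and $\mu(z):=\mathbb EY_1(z)$. If $\delta=\delta_N$ is small enough, then on the ball with twice the radius of $\mathcal U$,

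$$\begin{aligned}
&\mathbb E[L_1\|H_1(z)\|]\le C, &&\mathbb EH_1(z)=H+O(|z-\bar z|+N^{-1/2}),\\
&\mathbb E[L_1|Y_1(z)-Y_1(z')|]\le C|z-z'|,\quad &&\operatorname{Cov}Y_1(z)=\Sigma+O(|z-\bar z|+N^{-1/2}),
\end{aligned}\tag{2.4}$$

$$\mu(z)=\big(H(z-\bar z),\vartheta^*\big)+O(|z-\bar z|^2+N^{-1}).\tag{2.5}$$

Indeed, the upper left bound follows from (A3), since $\|H_1\|\le\operatorname{tr}H_1$. Integration along a segment gives the bound below it. Truncation changes the mean Hessian by $O(N^{-1/2})$, by (A3). By (A1) it changes the first moments of $Y_1$ by $O(N^{-1})$ and the second moments by $O(N^{-1/2})$. The effect of smoothing on the covariance at $\bar z$ tends to zero with $\delta$. The lower left bound and $|Y_1|\le2L_1$ show that the covariance is Lipschitz in $z$.

The event $\Omega_N:=\{\max_jL_j\le N^{1/2}\}$ has probability $1-O(N^{-1/2})$. On it, $|\sum_jf_j-N\hat\psi_N|\le N^{-3/2}$ throughout the doubled ball.

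*Step 2: a lower bound for the density.* Take $\zeta$ as in Lemma 2.3. For example, let $\kappa$ be the normalized squared modulus of the Fourier transform of a smooth function with small support. Let $\tilde T$ be the point $y$ associated with $(\tilde z,\tilde w)$.

Define a measure $\mathbb P'$ on $\mathcal E$ by keeping in (2.1) only the terms of (2.2) with $k=n$. The omitted terms are nonnegative, so $\mathbb P'\le\operatorname{Prob}$. The $\mathbb P'$-density of $\tilde T$ is

$$N^{(1-n)/2}\binom Nn\,\mathbb E\Big[D_n(H_1,\dots,H_n)\,\kappa\Big((0,w)-\sum_jY_j\Big)\Big],\tag{2.6}$$

where all functions are evaluated at the fixed point $z\in\mathcal U$.

Condition on $\xi^1,\dots,\xi^n$ and apply Lemma 2.3 to the other $M=N-n$ observations. Their normalized density is evaluated at

$$y':=M^{-1/2}\Big((0,w)-M\mu(z)-\sum_{j\le n}Y_j\Big)=(-Hu,v)+O\Big(N^{-1/2}\Big(|y|^2+\sum_{j\le n}L_j\Big)\Big).$$

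Since $|Y_j|\le2N^{1/2}$ and $\mathcal U$ is small, (2.5) also shows that the segment between $y'$ and $(-Hu,v)$ stays at distance at least $c|y|-C$ from the origin. Thus the value of the normalized density is

$$\phi_\Sigma(-Hu,v)+O\Big(N^{-1/2}(1+|y|)^{-n-2}\sum_{j\le n}L_j\Big).$$

By multilinearity and (2.4), $\mathbb ED_n=n!\det\mathbb EH_1$ and $\mathbb E[D_n\sum_{j\le n}L_j]\le C$. Therefore (2.6) equals

$$\varphi(y)+O\big(N^{-1/2}(1+|y|)^{-n-2}\big).\tag{2.7}$$

In particular, $\mathbb P'$ has total mass $1-O(N^{-1/2})$. Hence $\operatorname{Prob}-\mathbb P'$ has mass $O(N^{-1/2})$, and it remains to compare $T_N$ with $\tilde T$ under $\mathbb P'$.

*Step 3: local growth.* Put $B_j(z,h):=f_j(z+h)-f_j(z)-\langle\nabla f_j(z),h\rangle\ge0$. For $1\le\lambda\le N^{1/2}$ and a small constant $c_1$, let $\mathcal G_\lambda$ be the event that

$$|\zeta|\le c_1\lambda/2\quad\text{and}\quad\sum_jB_j(\tilde z,h)\ge c_1\lambda^2/N\ \text{ whenever }|h|=\lambda/N .$$

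On $\Omega_N\cap\mathcal G_\lambda$, the function $\hat\psi_N$ is larger on the sphere of radius $\lambda/N$ around $\tilde z$ than at its center. So minimizers exist and all lie inside this sphere. Also $|N\hat\vartheta_N-\tilde w|\le2|\zeta|+1$. Consequently

$$|T_N-\tilde T|\le C\lambda N^{-1/2}\quad\text{on }\Omega_N\cap\mathcal G_\lambda .\tag{2.8}$$

We claim that

$$\mathbb P'(\tilde T\in dy,\ \mathcal G_\lambda\text{ fails})\le C\lambda^{-2}(1+|y|)^{-n-2}\,dy.\tag{2.9}$$

The density on the left is (2.6) with the indicator of failure inserted. For failure of the bound on $\zeta$, use

$$\kappa(\zeta)\mathbf 1\{|\zeta|>c_1\lambda/2\}\le C\lambda^{-2}|\zeta|^2\kappa(\zeta).$$

After normalization, $|\zeta|^2\kappa(\zeta)$ is again admissible in Lemma 2.3, so the estimate of Step 2 applies.

For failure of growth, choose four disjoint blocks of $M=\lfloor N/8\rfloor$ indices greater than $n$. Put $\rho:=\lambda/N$, and for each block consider

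$$b(e):=(M\rho^2)^{-1}\sum_{j\in\text{block}}B_j(z,\rho e).$$

By (2.4) its mean lies between $c|e|^2$ and $C|e|^2$. Moreover $B_j\le|h|\,|\nabla f_j(z+h)-\nabla f_j(z)|$, so $\mathbb EB_j^2\le C|h|^3$ and $\operatorname{Var}b(e)\le C/\lambda$. By Lemma 2.2 and Chebyshev's inequality, one block supplies the required growth with probability at least $1-C/\lambda$. All four fail with probability at most $C\lambda^{-4}$.

Now condition on the blocks and on $\xi^1,\dots,\xi^n$. Apply Lemma 2.3 to the remaining observations. The conditional expectation of the factor $\kappa$ is at most

$$CN^{-(n+1)/2}(1+|y|)^{-n-2}(1+|S|)^{n+2},\qquad S:=N^{-1/2}\sum_{j\in\text{blocks}}(Y_j-\mu(z)).$$

Because of the truncation, Rosenthal's inequality bounds every moment of $S$. The blocks are independent of $D_n$, so the Cauchy–Schwarz inequality gives (2.9).

*Step 4: removal of the perturbation.* Let $\lambda$ run over the powers of two in $[1,N^{1/2}]$. By (2.9), the $\mathbb P'$-measure of the event that every $\mathcal G_\lambda$ fails is $O(N^{-1})$. Otherwise take the smallest $\lambda$ for which $\mathcal G_\lambda$ holds.

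Suppose that $\Omega_N$ holds and exactly one of $T_N,\tilde T$ belongs to $\mathcal C$. Then $\tilde T$ is within $C\lambda N^{-1/2}$ of $\partial\mathcal C$, by (2.8). In addition, either $\lambda=1$ or $\mathcal G_{\lambda/2}$ fails. By (2.3), (2.7) and (2.9), these events have total $\mathbb P'$-measure at most

$$C\sum_\lambda\lambda^{-2}\cdot\lambda N^{-1/2}=O(N^{-1/2}).$$

Together with (2.7), this proves the theorem. □

**Remark 1.** If only the covariance matrix of $\nabla\Psi(\bar z,\xi)$ is nonsingular, the bound still holds for $U_N$. To see this, add to $\Psi$ an independent variable, uniform on $[-1,1]$. The sample mean of Bernoulli variables shows that the rate cannot be improved.

## 3. Asymptotic expansions

We now impose smoothness on the expectations which arise from (2.1) and (2.2).

- **(B1)** There are functions $f_\delta(z,\xi)$, $\delta\downarrow0$, convex and $C^2$ in $z\in\mathcal V$, with $|f_\delta|\le L$, $|\nabla f_\delta|\le L$ and $|f_\delta-\Psi|\le\delta L$, where $L(\xi)$ has all moments. For every polynomial $q$ and every minor $\Delta$, including $\Delta\equiv1$, the function
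$$z\mapsto\mathbb E\big[q(\nabla f_\delta,f_\delta)\,\Delta(\nabla^2f_\delta)\big]\tag{3.1}$$
is well defined and $C^\infty$. This function and each of its derivatives are bounded on $\mathcal V$ uniformly in $\delta$.
- **(B2)** The matrices $H$ and $\Sigma$ are positive definite.
- **(B3)** Cramér's condition holds uniformly: $\sup_{z\in\mathcal V,\,|t|\ge1}|\mathbb Ee^{i\langle t,\nabla\Psi(z,\xi)\rangle}|<1$.

Condition (B1) implies that $\psi$ is smooth. It does not bound $\mathbb E\|\nabla^2f_\delta\|^2$, and Proposition 3.2 below shows that it allows kinks.

A minor of a positive semidefinite matrix $A$ is at most $\det(I+A)$ in absolute value, and this determinant is the sum of the principal minors. Since also $|q|\le1+q^2$, the integrands in (3.1) have uniformly bounded absolute means.

Every characteristic function satisfies $1-|\chi(2t)|^2\le4(1-|\chi(t)|^2)$. Hence (B3) extends to $|t|\ge c$ for each $c>0$.

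**Theorem 3.1.** *Suppose that (B1)–(B3) hold. Then there are polynomials $P_0=1,P_1,P_2,\dots$, with $P_l(-y)=(-1)^lP_l(y)$, such that the following holds for every $K\ge1$ with*

$$\varphi_{N,K}:=\varphi\sum_{l<K}N^{-l/2}P_l .$$

*(i) Uniformly over convex Borel sets $\mathcal C\subset\mathbb R^n$,*

$$\operatorname{Prob}(U_N\in\mathcal C)=\int_{\mathcal C\times\mathbb R}\varphi_{N,K}+O(N^{-K/2}).$$

*(ii) If $h$ is smooth, and $h$ and each of its derivatives are bounded, then $\mathbb Eh(T_N)=\int h\varphi_{N,K}+O(N^{-K/2})$, where $h(T_N):=0$ if $\hat\vartheta_N=-\infty$.*

*(iii) If $\Psi\ge0$, there are constants $b_1,b_2,\dots$ such that*

$$\mathbb E\hat\vartheta_N=\vartheta^*+\sum_{1\le l<K}b_lN^{-l}+O(N^{-K}).$$

*(iv) If (B3) holds for the vector $(\nabla\Psi,\Psi)$, then $\operatorname{Prob}(T_N\in\mathcal C)=\int_{\mathcal C}\varphi_{N,K}+O(N^{-K/2})$ uniformly over convex Borel sets $\mathcal C\subset\mathbb R^{n+1}$.*

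*Proof.* Call a quantity *negligible* if it is smaller in order than every power of $N^{-1}$. Put $\omega:=N^{1/10}$ and $\mathcal B:=\{|u|\le\omega,\ |v|\le\omega\}$. Put $\varepsilon:=N^{-A}$, where $A$ is large in terms of $K$ and $n$. Fix a small ball $\mathcal U$ around $\bar z$.

By the Arzelà–Ascoli theorem, along a sequence $\delta\downarrow0$ all functions (3.1) converge on $\mathcal U$ with all derivatives. Also $(\nabla f_\delta,f_\delta)\to(\nabla\Psi,\Psi)$ in $L^1$ at each $z$. This convergence is uniform on $\mathcal U$, because $\mathbb E\|\nabla^2f_\delta\|\le C$ gives equicontinuity in $L^1$. Choose $\delta_N\le e^{-N}$ diagonally so that each of these errors is $O(e^{-N})$. Use $f=f_{\delta_N}$ in Lemma 2.1.

Let $\zeta'=\varepsilon\gamma$ with $\gamma$ standard normal. In this proof $\tilde T$ is the point $y$ associated with $(\tilde z,\sum_jf_j(\tilde z))$.

*Step 1: localization.* Put $\rho:=(\omega/N)^{1/2}$ and

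$$b(e):=\rho^{-2}\big(\hat\psi_N(\bar z+\rho e)-\hat\psi_N(\bar z)\big).$$

Every $L^p$-norm of $b(e)-\mathbb Eb(e)$ is $O(\omega^{-1/2})$. Let $\Omega_N$ be the event that $b\ge c$ on the unit sphere, $\sum_jL_j\le CN$, and $|\hat\psi_N(\bar z)-\vartheta^*|\le\rho$. By Lemma 2.2 its complement has negligible probability.

On $\Omega_N\cap\{|\zeta'|\le1\}$, both the SAA problem and the tilted problem have solutions, and these lie within $\rho$ of $\bar z$. On this event $|T_N|+|\tilde T|\le C\omega^{1/2}$.

*Step 2: low frequencies.* For a Schwartz function $\kappa$, possibly signed, let $p^\kappa(y)$ be $N^{(1-n)/2}$ times the expectation of (2.1). Write $\tau=(t,s)\in\mathbb R^n\times\mathbb R$ and $\hat\kappa(\tau)=\int e^{i\langle\tau,\zeta\rangle}\kappa(\zeta)d\zeta$. Define

$$\chi(z,\tau):=\mathbb Ee^{i\langle\tau,Y_1\rangle},\qquad\Lambda_k(z,\tau):=\mathbb E\big[D_k(H_1,\dots,H_k)e^{i\langle\tau,Y_1+\dots+Y_k\rangle}\big].$$

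Fourier inversion and (2.2) give

$$p^\kappa(y)=\frac{N^{(n+1)/2}}{(2\pi)^{n+1}}\int e^{-isw}\hat\kappa(\tau)\sum_{k=1}^nN^{-n}\binom Nk\Lambda_k(z,\tau)\chi(z,\tau)^{N-k}\,d\tau .\tag{3.2}$$

The functions $\chi,\Lambda_k$ and all their $\tau$-derivatives are bounded. Their Taylor coefficients at $\tau=0$ are polynomials in the functions (3.1), and so are smooth in $z$.

Fix $c_0>0$ so small that $\frac12\le|\chi|\le e^{-c|\tau|^2}$ for $|\tau|\le c_0$. Let $J(y)$ be the right side of (3.2) with $\hat\kappa$ replaced by the indicator of this ball. Put $\nu:=N^{-1/2}$ and substitute $\tau=\nu\theta$. The region $|\theta|>\omega$ is negligible. On the rest, Taylor expansion in $\tau$ and then in $z$ gives, to any order and up to negligible errors,

$$-isw+N\log\chi=-i\langle\theta,(-Hu,v)\rangle-\tfrac12\theta^{\mathsf T}\Sigma\theta+\sum_{l\ge1}\nu^lr_{l+2}(u,\theta).$$

Here $r_l$ is a homogeneous polynomial of degree $l$. The remaining factor $\sum_kN^{-n}\binom Nk\Lambda_k\chi^{-k}$ expands in powers of $\nu u$, $\nu\theta$ and $\nu^2$. Its leading term is $\det H$.

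For $y\in\mathcal B$, the sum over $l$ above is $O(\nu\omega^3)=O(N^{-1/5})$. We may therefore expand its exponential. In the resulting product, the coefficient of $\nu^l$ is a polynomial in $(u,\theta)$ with the parity of $l$. Integration in $\theta$ turns the corresponding term into $\nu^lP_l\varphi$, where $P_l$ has the same parity. Thus $J=\varphi_{N,K'}+O(N^{-K'/5})$ on $\mathcal B$ for every $K'$. Taking $K'$ large gives

$$\int_{\mathcal B}(1+|y|)\,|J-\varphi_{N,K}|\,dy=O(N^{-K/2}).\tag{3.3}$$

*Step 3: high frequencies.* Let $\kappa$ be the product of the density of $\varepsilon\gamma$ and a real even Schwartz function $\kappa_0(\zeta'')$. Choose $\hat\kappa_0$ equal to one near zero and supported in a very small interval.

Since $|\chi(z,t,s)|\le|\chi(z,t,0)|+|s|\mathbb EL$, condition (B3) gives $|\chi|\le1-c$ on the support of $\hat\kappa$ for $c_0\le|\tau|\le N^{A+1}$. Larger frequencies are negligible because of the Gaussian factor. Hence

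$$p^\kappa=J+O(\varepsilon^2)\quad\text{on }\mathcal B.\tag{3.4}$$

For bounded $h$ supported in $\mathcal B$, Lemma 2.1 and linearity in $\kappa$ give

$$\int hp^\kappa=\mathbb E\Big[\mathbf 1_{\mathcal E}\int h\big(\tilde T+(0,\nu r)\big)\kappa_0(r)\,dr\Big].\tag{3.5}$$

The function $\kappa_0$ has integral one, and all its higher moments vanish. If each $v$-derivative of $h$ is $O(\omega)$, the inner integral therefore differs negligibly from $h(\tilde T)$.

Let $\alpha$ be a smooth function supported in the unit ball and equal to one near zero. Apply (3.5) to $\alpha(y/\omega)$ times $\mathbf 1_{\mathcal C}(u)$, times the function in (ii), or times $v$. By Step 1, (3.3) and (3.4), this gives the corresponding expansions for $\tilde T$, with the cutoff retained in the last case.

Under the assumption of (iv), take for $\kappa_0$ the density of $\mathcal N(0,\varepsilon^2)$. Then (3.4) again holds, and $p^\kappa$ is the density of $\tilde T+(0,\nu\zeta'')$.

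*Step 4: removal of the tilt.* Put $F:=\sum_jf_j$. On $\Omega_N$ define

$$\Gamma(\zeta'):=\max_{z\in\operatorname{cl}\mathcal U}\big\{F(\hat z_N)-F(z)+\langle\zeta',\hat z_N-z\rangle\big\},$$

and let $z(\zeta')$ be a maximizer. The function $\Gamma$ is nonnegative and convex, and $\hat z_N-z(\zeta')$ is a subgradient. Since $F(\hat z_N)-F(z)\le CN\delta_N$ and $\gamma$ is independent of the sample,

$$\mathbb E[\mathbf 1_{\Omega_N}\Gamma(\varepsilon\gamma)]\le-\varepsilon\,\mathbb E\big[\mathbf 1_{\Omega_N}\langle\gamma,z(\varepsilon\gamma)-\bar z\rangle\big]+CN\delta_N .$$

To estimate the right side, replace $\kappa$ by $\varepsilon^{-1}\zeta'_j\kappa$, for $j\le n$. This inserts the factor $\gamma_j$ in (3.5) and the factor $i\varepsilon t_j$ in (3.2). The estimates of Step 3 show that the new function $p^\kappa$ is $O(\varepsilon)$ on $\mathcal B$. Take $h=\nu u_j\alpha(y/\omega)$, sum over $j$, and use Step 1. We obtain

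$$\mathbb E[\mathbf 1_{\Omega_N}\Gamma(\varepsilon\gamma)]\le C\varepsilon^2\omega^{n+1}.$$

The same bound holds for $\Gamma(2\varepsilon\gamma)$.

Because $\Gamma\ge0$, the $j$th coordinate of a subgradient at $\zeta'$ is at most $\varepsilon^{-1}\max_\pm\Gamma(\zeta'\pm\varepsilon e_j)$ in absolute value. The density of $\gamma\pm e_j$ is bounded by a constant times the density of $2\gamma$. Therefore

$$\mathbb E\big[\mathbf 1_{\Omega_N}|\hat z_N-z(\varepsilon\gamma)|\big]\le C\varepsilon\omega^{n+1}.$$

It follows that $|T_N-\tilde T|\le C(N\varepsilon)^{1/2}$ outside an event of probability $O(\varepsilon^{1/2}\omega^{n+1})$.

For large $A$ this proves (ii). It proves (i) and (iv) by comparison with inner and outer parallel sets and (2.3).

If $\Psi\ge0$, then $|V_N|\le N^{1/2}(\vartheta^*+N^{-1}\sum_jL_j)$. The exceptional events can then be discarded by the Cauchy–Schwarz inequality, and $\mathbb EV_N=\int v\varphi_{N,K}+O(N^{-K/2})$. Since $\int vP_l\varphi=0$ for even $l$, and $K$ is arbitrary, (iii) follows. □

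The first correction is the one predicted by the second order delta method. At the point $\bar z$, let $\sigma^2$ and $\mu_3$ be the variance and third central moment of $\Psi$. Let $\Sigma_0:=\operatorname{Cov}(\nabla\Psi)$ and $\varsigma:=\operatorname{Cov}(\nabla\Psi,\Psi)$. Denote by $\Phi$ and $\phi$ the standard normal distribution function and density.

**Proposition 3.1.** *Under (B1)–(B3), put $b_1:=-\frac12\operatorname{tr}(H^{-1}\Sigma_0)$ and $k_3:=\mu_3-3\varsigma^{\mathsf T}H^{-1}\varsigma$. Then*

$$\int_{v\le\sigma r}\varphi_{N,2}=\Phi(r)-N^{-1/2}\phi(r)\Big(\frac{b_1}\sigma+\frac{k_3(r^2-1)}{6\sigma^3}\Big).\tag{3.6}$$

*If $\Psi\ge0$, this $b_1$ is the first coefficient in Theorem 3.1(iii).*

*Proof.* Put $(Z_N',Z_N''):=N^{1/2}(\nabla\hat\psi_N(\bar z),\hat\psi_N(\bar z)-\vartheta^*)$ and write $V_N=Z_N''+N^{-1/2}W_N$. The convex function

$$u\mapsto N\big(\hat\psi_N(\bar z+N^{-1/2}u)-\hat\psi_N(\bar z)\big)-\langle Z_N',u\rangle$$

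has mean tending to $\frac12u^{\mathsf T}Hu$ and variance tending to zero. By convexity it converges in probability, uniformly on compact sets (Pollard, 1991). Hence $W_N=-\frac12Z_N'^{\mathsf T}H^{-1}Z_N'+o_p(1)$.

On $\Omega_N$ we have $|W_N|\le|Z_N'||U_N|$. This product is uniformly integrable there, by Theorem 3.1(i) and Step 1 of its proof. For $(Z',Z'')\sim\mathcal N(0,\Sigma)$,

$$\mathbb E[Z'^{\mathsf T}H^{-1}Z'e^{isZ''}]=\big(\operatorname{tr}(H^{-1}\Sigma_0)-s^2\varsigma^{\mathsf T}H^{-1}\varsigma\big)e^{-\sigma^2s^2/2}.$$

It follows that

$$\mathbb Ee^{isV_N}=e^{-\sigma^2s^2/2}\Big(1+N^{-1/2}\big(isb_1+(is)^3k_3/6\big)\Big)+o(N^{-1/2}).$$

Comparison with Theorem 3.1(ii) identifies the $v$-marginal of $P_1\varphi$, and both assertions follow. □

The following proposition reduces (B1) and (B3) to properties of the data.

**Proposition 3.2.** *(a) Let $\Psi=Q(R(z,\xi))$ on $\mathcal V$, where $Q:\mathbb R^m\to\mathbb R$ is convex and Lipschitz. Let $O$ be the open $c$-neighborhood of the support of $Q$, for some $c>0$. Assume the following.*

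- *Either $R$ is affine in $z$, or its components are convex and $Q$ is nondecreasing in each variable.*
- *On $\mathcal V$, $|R|$ and the Lipschitz constant of $R$ are bounded by a variable with all moments, and $R$ is $C^2$ in $z$ wherever $R\in O$.*
- *For every polynomial $q$ in the first and second $z$-derivatives of $R$, the measure $\mathbb E[q;\,R\in dr]$ has a density $\pi_q(z,r)$ on $O$. This density is smooth in $z$. It and all its $z$-derivatives are $O((1+|r|)^{-K})$ for every $K$, uniformly in $z$.*

*Then (B1) holds with $f_\delta=Q_\delta(R)$, where $Q_\delta$ is a mollification of $Q$. Its bounds remain uniform if (3.1) includes a further factor which is a Borel function of $R$, has modulus one, and equals one outside $O$.*

*(b) Suppose that $\xi$ has a positive continuous density near points $\xi_1,\dots,\xi_k$, and that $\Psi$ is $C^2$ in $(z,\xi)$ near each $(\bar z,\xi_j)$. If the ranges of the matrices $\partial_\xi\nabla\Psi(\bar z,\xi_j)$ span $\mathbb R^n$, then (B3) holds on a smaller ball. If also $\Psi(\bar z,\xi_j)>0$ for all $j$, it holds for the conditional distribution of $\nabla\Psi$ given $\Psi>0$.*

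*Proof.* (a) The function $f_\delta$ is convex. For $\delta<c$ it vanishes near points where $R\notin O$. Elsewhere

$$\nabla^2f_\delta=(\partial_zR)^{\mathsf T}\nabla^2Q_\delta(R)\,\partial_zR+\sum_j\partial_jQ_\delta(R)\nabla^2R_j .$$

By the Laplace and Cauchy–Binet formulas, each minor of this matrix is linear in the minors of $\nabla^2Q_\delta$. Up to a constant, (3.1) is therefore a finite sum of integrals

$$\int_Oh_\delta(r)\,\Delta'(\nabla^2Q_\delta(r))\,\pi_q(z,r)\,dr,$$

where $\Delta'$ is a minor and $h_\delta$ has polynomial growth uniformly in $\delta$. The further factor changes only $h_\delta$.

On a unit ball, the integral of $|\Delta'|$ is at most that of $\det(I+\nabla^2Q_\delta)$. The latter is the volume of the image of the ball under $r\mapsto r+\nabla Q_\delta(r)$, and is bounded because $Q$ is Lipschitz. Derivatives in $z$ fall only on $\pi_q$, so (a) follows.

(b) The sum of $k$ copies of $\nabla\Psi$ is a submersion at $(\xi_1,\dots,\xi_k)$. For $z$ near $\bar z$, its distribution therefore dominates a fixed multiple of Lebesgue measure on a fixed ball. This bounds the $k$th power of the characteristic function away from one for $|t|\ge1$. The same argument applies to the conditional distribution. □

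## 4. Distribution of buffered probability estimates

In bPOE problems the integrand has the form $\Psi=[\bar G(z,\xi)+1]_+$, with $\bar G$ convex and positively homogeneous in $z$ (Mafusalov et al., 2018, Section 5). Euler's identity then gives, where $\bar G$ is differentiable and $\bar G\ne-1$,

$$\Psi-\langle z,\nabla\Psi\rangle=\mathbf 1\{\Psi>0\}.\tag{4.1}$$

A linear combination of $\Psi$ and $\nabla\Psi$ is thus integer valued. The assumption of Theorem 3.1(iv) fails, however smooth the data are, and the distribution function of $\hat\vartheta_N$ needs a separate argument.

Put $\beta_\delta:=f_\delta-\langle z,\nabla f_\delta\rangle$. We make the following assumptions.

- **(C1)** $\Psi\ge0$, and (4.1) holds w.p.1 for each $z\in\mathcal V$. Moreover $\bar z\ne0$, $0<\vartheta^*<1$ and $H\succ0$.
- **(C2)** Condition (B1) holds. Its bounds remain valid, uniformly in $l\in\mathbb Z$, if the factor $e^{2\pi il\beta_\delta}$ is inserted in (3.1).
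- **(C3)** Condition (B3) holds for the conditional distribution of $\nabla\Psi$ given $\Psi>0$.

These imply (B1)–(B3) on a smaller ball. Indeed, by (4.1), $\operatorname{Prob}(\Psi>0)$ is continuous in $z$ and equals $\vartheta^*$ at $\bar z$, so (C3) gives (B3). Next suppose that $\langle t,\nabla\Psi\rangle+s\Psi$ is constant w.p.1 at $\bar z$. The constant is zero, as the event $\Psi=0$ shows. On the event $\Psi>0$ the expression equals $\langle t+s\bar z,\nabla\Psi\rangle+s$. By (C3) this forces $t=0$ and $s=0$, so $\Sigma\succ0$.

If the functions $R_j-1$ in Proposition 3.2(a) are positively homogeneous in $z$, then $\beta_\delta$ is a function of $R$. In that case the proposition gives (C2).

**Theorem 4.1.** *Under (C1)–(C3), assertions (i)–(iii) of Theorem 3.1 hold, and*

$$\sup_{r\in\mathbb R}\Big|\operatorname{Prob}(V_N\le r)-\int_{v\le r}\varphi_{N,3}\Big|=O(N^{-3/2}).\tag{4.2}$$

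*Proof.* Only (4.2) remains to be proved. Use the notation of the proof of Theorem 3.1, with $c_0<1$. Take for $\kappa$ the density of $\mathcal N(0,\varepsilon^2I_{n+1})$, and write $\beta=\beta_{\delta_N}$. By Steps 1 and 4 of that proof, it suffices to estimate the integral of (3.2) over $|u|\le\omega$, $-\omega\le v\le r$, where $|r|\le\omega$.

*Step 1: the relevant frequencies.* Put $\tau_l:=2\pi l(-z,1)$, so that $\langle\tau_l,Y_1\rangle=2\pi l\beta$. For $|\tau|\le CN^{A+1}$, (4.1) gives, up to a negligible error,

$$\chi(z,\tau)=\operatorname{Prob}(\Psi=0)+e^{is}\,\mathbb E\big[e^{i\langle t+sz,\nabla\Psi\rangle};\Psi>0\big].$$

This expression is invariant under translation by $\tau_l$. Its modulus is at most $1-c$ outside the balls of radius $c_0$ centered at the points $\tau_l$. Indeed, if $|t+sz|$ is bounded away from zero, this follows from (C3). If $|t+sz|$ is sufficiently small, then $s$ is bounded away from $2\pi\mathbb Z$, and it follows from $0<\vartheta^*<1$.

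So only the balls with $|l|\le N^{A+1}$ contribute. The ball with $l=0$ gives the integral of $\varphi_{N,3}$, with error $O(N^{-3/2})$.

*Step 2: the functions $\Lambda_k$ near $\tau_l$.* Fix $l\ne0$ and put $g_l:=(e^{2\pi il\beta}-1)/(2\pi il)$. For $I\subset\{1,\dots,n\}$, let $\Xi_I$ be the exterior product of the differentials $d(\partial_jf)$, $j\in I$. This is a closed form in $z$, and its coefficients are minors of $\nabla^2f$. For a polynomial $q$ in $Y=(\nabla f,f)$, the product rule gives

$$\mathbb E[q\,e^{2\pi il\beta}d\beta\wedge\Xi_I]=d\,\mathbb E[g_lq\,\Xi_I]-\mathbb E[g_l\,dq\wedge\Xi_I].\tag{4.3}$$

This holds in the sense of distributions, and then pointwise because both sides are smooth. By (C2), the right side and each of its derivatives are $O(1/|l|)$.

We may assume that $\bar z_1\ne0$. Replace the first row of each $H_j$ by $z^{\mathsf T}H_j/z_1$. This row operation does not change $D_k$. Since $\nabla\beta=-\nabla^2f\,z$, each product of minors in $D_k$ now has a factor of the type appearing on the left of (4.3), divided by $z_1$. Consequently all Taylor coefficients of

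$$(z,\tau)\mapsto\Lambda_k(z,\tau+\tau_l)$$

at $(\bar z,0)$ are $O(1/|l|)$. The Taylor remainders are uniform in $l$, by (C2).

We need more for $k=n$. Since $|g_l|\le\min\{1,|\beta-\mathbf 1\{\Psi>0\}|\}$, the function $\mathbb E[g_lq]$ is uniformly negligible on $\mathcal U$. Its derivatives of all orders are bounded, so by interpolation they are negligible too.

Put $M:=\mathbb E[\nabla^2f\,e^{i\langle\tau+\tau_l,Y\rangle}]$. Then $\Lambda_n(z,\tau+\tau_l)=n!\det M$ and

$$Mz=-\mathbb E\big[e^{i\langle\tau,Y\rangle}\nabla g_l\big].$$

Apply (4.3) with $I=\emptyset$. Up to negligible terms, the first order Taylor polynomial of $Mz$ at $(\bar z,0)$ is $i\,\mathbb E[g_l\nabla^2f]\,t$. Since $|z|^2\det M=z^{\mathsf T}\operatorname{adj}(M)Mz$, the first order Taylor polynomial of $\Lambda_n(z,\tau+\tau_l)$ is likewise a linear form in $t$ alone.

*Step 3: summation.* In the contribution of the $l$th ball, translate the frequency by $\tau_l$ and integrate first in $v$. This gives two endpoint terms. Each is a factor of modulus $(2\pi|l|N^{1/2})^{-1}$ times an integral like $J$. In that integral $\Lambda_k$ is replaced by

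$$\Lambda_k(z,\tau+\tau_l)\,\hat\kappa(\tau+\tau_l)\,\Big(1+\frac s{2\pi l}\Big)^{-1}.$$

The last two factors have derivatives in $(z,\tau)$ bounded uniformly in $l$ and $\varepsilon$.

Expand this integral to a high order, as in Step 2 of the proof of Theorem 3.1. All coefficients are $O(1/|l|)$. The term of order one is negligible. The terms with $k<n$ carry a factor $N^{-1}$. So the term of order $N^{-1/2}$ comes from a linear form in $t$, and is a derivative of $\varphi$ in $u$. Its integral over $|u|\le\omega$ is negligible.

The $l$th ball therefore contributes $O(l^{-2}N^{-3/2}+|l|^{-1}N^{-2})$. Summation over $0<|l|\le N^{A+1}$ gives (4.2). □

Consider now the estimator $\hat p_N(x)$, the bPOE of the empirical distribution of $X^1,\dots,X^N$. Suppose that $\mathbb EX<x<\operatorname{ess\,sup}X$, and let $\bar a$ attain the infimum in (1.1). Take $\Psi(a,X)=[a(X-x)+1]_+$ for $a\ge0$, and $\Psi=+\infty$ for $a<0$.

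**Corollary 4.1.** *Suppose that $X$ has a positive density $f_X$ near the quantile $x-1/\bar a$.*

*(i) If $\mathbb E|X|^3<\infty$ and $f_X$ is Lipschitz there, then Theorem 2.1 applies with $\hat p_N(x)$ in place of $\hat\vartheta_N$.*

*(ii) If $X$ has all moments and $f_X$ is $C^\infty$ there, then Theorem 4.1 applies as well.*

*Proof.* We have $\hat p_N(x)=\hat\vartheta_N$ unless $\max_jX^j=x$, an event of exponentially small probability. Both quantities lie in $[0,1]$.

Near $\bar a$ we have $\psi''(a)=a^{-3}f_X(x-1/a)$. With $L=C(1+|X|)$, the second derivative of $\mathbb E[L\Psi]$ is $C(1+|x-1/a|)\psi''(a)$. Proposition 3.2(b), applied at a point just above the quantile, gives (C3) and hence (A4). This proves (i).

For (ii), split the distribution of $X$ into two parts by a smooth cutoff equal to one near the quantile. Proposition 3.2(a) applies to the first part, with $R=a(X-x)+1$. Under the second part, $|R|\ge c$ for $a$ near $\bar a$. With an even mollifier and small $\delta$, the function $f_\delta=\Psi$ is then affine in $a$, and $\beta_\delta\in\{0,1\}$. This part contributes a fixed polynomial to (3.1), so (C2) holds. □

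**Remark 2.** In case (ii), $b_1=-\operatorname{Var}(\partial_a\Psi)/(2\psi''(\bar a))$. This proves the bias formula (2.22) of Mafusalov et al. (2018), with remainder $O(N^{-2})$, and continues it to every order. It follows from Theorem 3.1(iii) that the jackknife estimator of bPOE has bias $O(N^{-2})$.

## 5. Illustration for exponentially distributed variables

Let $X$ be standard exponential and $x>1$. Then $p:=\bar p_x(X)=e^{1-x}$ and $\bar a=1$. Given $\Psi>0$, the variable $\Psi$ is standard exponential and $\partial_a\Psi=\Psi-1$. Hence $H=\Sigma_0=\varsigma=p$, and

$$\sigma^2=p(2-p),\qquad b_1=-\tfrac12,\qquad k_3=3p-6p^2+2p^3 .$$

Corollary 4.1 and (3.6) give, uniformly in $r$,

$$\operatorname{Prob}\big(N^{1/2}(\hat p_N(x)-p)\le\sigma r\big)=\Phi(r)+\frac{\phi(r)}{N^{1/2}}\Big(\frac1{2\sigma}-\frac{k_3(r^2-1)}{6\sigma^3}\Big)+O(N^{-1}).$$

Mafusalov et al. (2018, Remark 5) observed that the simulated distribution function lies above the normal one. The correction has this sign exactly when $k_3(r^2-1)<3\sigma^2$. For their thresholds $x=2$ and $x=5$, this means approximately $|r|<2.37$ and $|r|<1.75$. Outside these ranges the sign is reversed.

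We now show that the expansion (4.2) cannot be continued.

**Proposition 5.1.** *In this example, let $E_N(r)$ be the integral over $(-\infty,r]$ of the $\mathcal N(0,\sigma^2)$ density times $1+\sum_{l=1}^3N^{-l/2}q_l$, where $q_1,q_2,q_3$ are any fixed polynomials. Then*

$$\liminf_{N\to\infty}N^{3/2}\sup_r\big|\operatorname{Prob}(V_N\le r)-E_N(r)\big|>0 .$$

*Proof.* By Rényi's representation, the $j$th largest observation is $\sum_{l\ge j}W_l/l$, where $W_1,\dots,W_N$ are independent standard exponentials. For real $1\le y<N$, the mean of the upper tail of empirical mass $y/N$ is therefore $\sum_lW_l/\max\{y,l\}$. Hence

$$G(y):=\operatorname{Prob}(N\hat p_N(x)\le y)=\operatorname{Prob}\Big(\sum_{l=1}^N\frac{W_l}{\max\{y,l\}}\le x\Big).$$

Let $k:=\lfloor Np\rfloor$. On $[k-1,k]$, exactly $k-1$ of the exponential rates vary with $y$. On $[k,k+1]$, exactly $k$ of them do. The probability is a smooth symmetric function of the rates, so

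$$G'(k-)=(1-1/k)\,G'(k+).\tag{5.1}$$

On each of the two intervals, $y$ enters only as the rate of a gamma distribution with shape $k-1$ or $k$. The score of that distribution is $O(N^{-1/2})$ in $L^4$. For $j\ge2$, the $j$th derivative in $y$ of its log-density is $O(N^{1-j})$. Thus $G^{(4)}=O(N^{-2})$ on each interval.

Put $\tilde G(y):=E_N(N^{-1/2}(y-Np))$. Then $\tilde G^{(4)}=O(N^{-2})$ and $\tilde G'(k)\ge cN^{-1/2}$. Suppose that $\|G-\tilde G\|_\infty=o(N^{-3/2})$ along a subsequence. Apply the inequality $\|D'\|_\infty\le C(\|D\|_\infty+\|D^{(4)}\|_\infty)$ to $D=G-\tilde G$ on each unit interval. It gives

$$G'(k\pm)=\tilde G'(k)+o(N^{-3/2}).$$

By (5.1), however, the two one-sided derivatives then differ by at least $cN^{-3/2}$. This is a contradiction. □

## 6. Optimization of bPOE

Consider minimization of $\bar p_x(G(y,\xi))$ over a nonempty polyhedron $\mathcal Y\subset\mathbb R^k$, where

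$$G(y,\xi)=\max_{1\le j\le m}\{\langle b_j,y\rangle+c_j\}$$

and $\xi$ is the vector of all coefficients $(b_j,c_j)$. Following Mafusalov et al. (2018, Section 5), put $\eta_j:=(b_j,c_j-x)$. Let $\mathcal Z$ be the closure of $\{a(y,1):a\ge0,\ y\in\mathcal Y\}$, which is a polyhedral cone. The problem becomes

$$\min_{z\in\mathcal Z}\mathbb E\Psi(z,\xi),\qquad\Psi:=\max\{0,R_1,\dots,R_m\},\quad R_j:=\langle\eta_j,z\rangle+1 .\tag{6.1}$$

We assume that $\xi$ has a positive *Schwartz density*: a smooth density which, with all its derivatives, decreases faster than every power. Finite mixtures of nondegenerate normal densities are examples. The objective is then coercive, so an optimal solution $\bar z$ exists. Let $\mathcal L$ be the linear span of the smallest face of $\mathcal Z$ containing $\bar z$.

**Theorem 6.1.** *Suppose that $\xi$ has a positive Schwartz density and that $\vartheta^*<1$. Suppose also that strict complementarity holds: $-\nabla\psi(\bar z)$ lies in the relative interior of the normal cone to $\mathcal Z$ at $\bar z$. Then $\hat z_N\in\mathcal L$ outside an event of negligible probability. The conclusions of Theorems 2.1 and 4.1 hold for the SAA of (6.1), with $\mathcal L$ in place of $\mathbb R^n$.*

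*Proof.* We have $\vartheta^*>0$, and $\bar z\ne0$ because $\psi(0)=1$. We first verify the assumptions on any linear space containing $\bar z$. The projections of the $\eta_j$ onto such a space again have a positive Schwartz joint density.

Choose orthonormal coordinates with $\bar z_1\ne0$, and replace the first coordinate of each $\eta_j$ by $R_j$. This is an invertible affine change of variables, depending smoothly on $z$ near $\bar z$. Hence the densities $\pi_q$ satisfy Proposition 3.2(a), and (C2) holds. For $L=C(1+|\xi|^2)$, the product of $L$ and the density is again a Schwartz function. The same argument therefore gives (A3).

On the open set where $R_1>\max\{0,R_2,\dots,R_m\}$ we have $\nabla\Psi=\eta_1$. So Proposition 3.2(b) gives (C3).

Next, $e^{\mathsf T}He$ is the limit of the expectations of the nonnegative variables $e^{\mathsf T}\nabla^2f_\delta\,e$. Restrict these expectations to the set where $R_j<-1$ for all $j\ge2$. The limit is then the integral of $\langle\eta_1,e\rangle^2$ against a positive density on the hyperplane $\langle\eta_1,\bar z\rangle=-1$. This hyperplane misses the origin, so the integral is positive for $e\ne0$. Thus $H\succ0$, and (C1) holds. In particular, $\bar z$ is the unique solution of (6.1).

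It remains to remove the constraint. A finite net and the moment bounds show that, on a fixed ball, $\hat\psi_N$ is within any fixed distance of $\psi$ outside a negligible event. By convexity, all SAA solutions are then close to $\bar z$, and all subgradients of $\hat\psi_N$ at these solutions are close to $\nabla\psi(\bar z)$.

Since $\mathcal Z$ is polyhedral, its normal cone at $\hat z_N$ is a face of its normal cone at $\bar z$. By optimality this face contains a vector close to $-\nabla\psi(\bar z)$. Strict complementarity shows that it is the whole cone. Hence $\hat z_N$ and $\bar z$ lie in the relative interior of the same face of $\mathcal Z$, and $\hat z_N$ minimizes $\hat\psi_N$ over $\mathcal L$. Both optimal values lie in $[0,1]$, so the exceptional event has a negligible effect on the bias. □

## 7. Minimum volume ellipsoid problem with bPOE

Let $\xi\in\mathbb R^d$. Mafusalov et al. (2018, Section 6) minimize the bPOE of leaving an ellipsoid of bounded volume. Their convex formulation minimizes $\mathbb E[|B\xi-b|-a+1]_+$ subject to $a\le a(B):=c_*(\det B)^{1/d}$, where $c_*>0$ is determined by the volume bound.

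The objective is nonincreasing in $a$, so we may take $a=a(B)$. With $z=(B,b)$ and $B$ symmetric, this gives the convex integrand

$$\Psi(z,\xi)=[R]_+,\qquad R:=|B\xi-b|-a(B)+1,\tag{7.1}$$

for $B\succeq0$. We put $\Psi=+\infty$ otherwise. The distribution of $\xi$ need not be elliptical.

**Theorem 7.1.** *Suppose that $d\ge2$, that $\xi$ has a positive Schwartz density, and that $\vartheta^*<1$. Then the problem with integrand (7.1) has a unique solution, and the conclusions of Theorems 2.1 and 4.1 hold.*

*Proof.* The recession function $\mathbb E[R-1]_+$ is positive at every feasible $z\ne0$. So a solution $\bar z=(B,b)$ exists, and $\vartheta^*>0$.

If $a(B)\le1$, then $R>0$ w.p.1. The derivative of $\psi$ along the ray through $\bar z$ would then be $\vartheta^*-1<0$, which is impossible. Hence $a:=a(B)>1$ and $B\succ0$.

Use the coordinates $\xi=B^{-1}(b+\rho\theta)$ with $|\theta|=1$, so that $\rho=R+a-1$. For $z$ near $\bar z$ and $R>-c$, with $c$ small, the radius $\rho$ is bounded away from zero. If $f_\xi$ denotes the density of $\xi$, then

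$$\pi_q(z,r)=\frac{\rho^{d-1}}{\det B}\int_{|\theta|=1}q\,f_\xi\big(B^{-1}(b+\rho\theta)\big)\,d\theta,\qquad\rho=r+a(B)-1 .$$

These functions satisfy Proposition 3.2(a). Since $R-1$ is positively homogeneous, (4.1) and (C2) hold. Condition (A3) follows as in Theorem 6.1.

For a direction $e=(\dot B,\dot b)$ put $M:=\dot BB^{-1}$. At $\bar z$,

$$\langle\nabla R,e\rangle=\rho\,\theta^{\mathsf T}M\theta+\langle\theta,Mb-\dot b\rangle-\frac ad\operatorname{tr}M .\tag{7.2}$$

The matrix $M$ is similar to a symmetric matrix. If $\theta^{\mathsf T}M\theta\equiv0$, it is also skew-symmetric, and hence $M=0$.

Suppose that $e^{\mathsf T}He=0$. The contribution of the kink to this quadratic form is the integral of $\langle\nabla R,e\rangle^2$ against a positive density on $\rho=a-1$. So (7.2) vanishes there. Averaging over $\theta$ gives $\operatorname{tr}M=0$. The even part in $\theta$ then gives $M=0$, and the odd part gives $\dot b=0$. Thus $H\succ0$, the solution is unique, and (C1) holds.

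Finally, suppose that (7.2) is locally constant in $\xi$ on the set $\rho>a-1$. Differentiation in $\rho$ gives $M=0$. Since $d\ge2$, the sphere is connected, and hence $\dot b=0$. The ranges of the matrices $\partial_\xi\nabla\Psi$ at points with $\Psi>0$ therefore span the decision space. Proposition 3.2(b) gives (C3). □

**Remark 3.** The proof uses smoothness of the density only where $R>-c$. For a centrally symmetric distribution, convexity gives an optimal ellipsoid centered at the center of symmetry. So for $d\ge2$ and $\vartheta^*<1$ the theorem covers all elliptical exponential power distributions, the family simulated by Mafusalov et al. (2018). This includes those whose density is not differentiable at the center.
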